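# An Optimal Test for Adjacency without Searching for a Separating Set

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a causal graph we must decide which pairs of variables are adjacent. The standard approach searches the other $M$ variables for a separating set, which is NP-hard. The Differentiable Adjacency Test (DAT) relaxes this search by conditioning on noisy copies of the variables and optimizing the noise levels. It has not been known how well this method, or any other, can do on typical data when many sets are plausible. Here we settle the question for dense Gaussian models drawn from the Wishart prior. We prove that one evaluation of the DAT objective, at explicit noise levels and with no optimization, is asymptotically the most powerful of all tests. For scalar variables this holds until the sample size nears $4^M$, and the base $4$ is sharp. Below this threshold, exhaustive search detects a true edge no more often than its nominal level, and no method can find the separating set. We then give a search-free test for arbitrary well-conditioned graphs with random weights. For variables of dimension $q$ it errs with probability $e^{-\Omega(q^2)}$, whatever the degree. It recovers skeletons on $N$ nodes once $q\gtrsim\sqrt{\log N}$, which we show is necessary. It also extends to wide nonlinear mechanisms.

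## 1. Introduction

Testing-based causal discovery rests on one rule: two variables are non-adjacent when some set of other variables makes them conditionally independent (Spirtes et al., 1993). The rule is easy to apply when there are few candidate sets. In a densely connected part of a graph there are exponentially many.

Amin & Wilson (2024) showed that finding such a set is NP-hard even for Gaussian variables. They proposed DAT, which mixes each candidate variable with noise and tunes the amount of noise by gradient descent. With thick-tailed noise, they proved that the relaxed and discrete problems have the same answer. They left open whether an efficient method can be guaranteed to decide adjacency well on typical instances.

Unfortunately, even a perfect solver may not give a good test. Among exponentially many sets, one may cancel a real edge to within sampling error (Uhler et al., 2013). We therefore need to know what the data reveal about adjacency, and whether a search is needed to extract it.

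Here we answer both questions for the dense instance on which the search is hardest. Three tasks that are usually identified with one another come apart. Below a sharp, exponentially large sample size:

- finding the separating set is impossible;
- asking whether some set passes an independence test has trivial power;
- deciding adjacency is possible with nontrivial power, and one regression does it optimally.

That regression is the DAT objective with Gaussian noise. Its noise levels encode the prior probability that each variable lies in the separating set, so they should be held fixed rather than optimized.

We also remove the search on arbitrary graphs. Marginal dependence is biased by confounders and mediators, and fully conditional dependence is biased by common children. With independent random weights these biases are nearly orthogonal, so an inner product isolates the direct edge. The dimension this test needs is optimal up to a constant.

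## 2. Related work

Franquesa Monés et al. (2026) learn an equivalence class with $N^{O(s)}$ conditional independence tests, where $s$ is the size of its largest undirected clique. Building on Zhang et al. (2024), they show that $2^{\Omega(s)}$ tests are necessary. The hard instance is a clique with one edge possibly missing, and we study this instance with samples in place of an oracle. Uhler et al. (2013) showed that near violations of faithfulness are common. We locate the sample size at which they stop defeating the search, and find the optimal test below it.

Bayesian edge probabilities are sums over graphs, usually computed by sampling or in exponential time (Friedman & Koller, 2003; Koivisto & Sood, 2004). In our setting the sum has a closed form. Our proof uses the known relation between random subsets and ridge regularization (Dereziński et al., 2020; LeJeune et al., 2020). It also uses second moment arguments in the style of Janson (1995) and Perry et al. (2018). The threshold resembles that of random number partitioning (Borgs et al., 2001).

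Our test for arbitrary graphs follows the trace method, which uses independent high-dimensional mechanisms to orient one pair of variables (Janzing et al., 2010; Zscheischler et al., 2011). Products of marginal and partial coefficients have been used to measure variable importance (Pratt, 1987). The dual PC algorithm uses both the covariance and its inverse, but in separate independence tests (Giudice et al., 2023).

## 3. Background

We observe $n$ independent samples of $X^1,\dots,X^N\in\mathbb R^q$. Scalar variables have $q=1$. Until Section 6 the variables follow a linear model on a directed acyclic graph $G$,
$$X^v=\sum_{u\in \mathrm{Pa}(v)}B_{vu}X^u+\epsilon^v,\qquad \epsilon^v\sim \mathcal N(0,\Omega_v)\text{ independent}.\tag{1}$$
The covariance is $\Sigma$ and the precision is $K=\Sigma^{-1}=(I-B)^\top\Omega^{-1}(I-B)$. Subscripts denote $q\times q$ blocks.

To test one pair, call it $X,Y$ and call the other $M=N-2$ variables $Z_1,\dots,Z_M$. For $\psi\in[0,1]^M$, DAT conditions on
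$$\tilde Z_i=\psi_iZ_i+(1-\psi_i)\nu_i .$$
We take the $\nu_i$ to be independent standard Gaussians. If $\Phi$ is the covariance of $(X,Y)$ given $\tilde Z$, the DAT objective is the variance of $X$ explained by $Y$,
$$L(\psi)=\operatorname{tr}(\Phi_{xy}\Phi_{yy}^{-1}\Phi_{yx}).$$
The corner $\psi=\mathbf 1_S$ conditions on $Z_S$. We write $\hat L$ for the estimate from least squares residuals, and regard the draws of $\nu$ as part of the data.

To speak of typical data we need a prior on the parameters. Let $\mathcal W_q(d)$ be the $q\times q$ Wishart law with $d$ degrees of freedom and identity scale.

**Definition 3.1 (Wishart model).** Fix an integer $\alpha\ge Nq+2$ and a causal order for $G$. For the node $v$ in position $j$, draw $\alpha\Omega_v^{-1}\sim\mathcal W_q(\alpha-(N-j)q)$. For each parent $u$, set $B_{vu}=\Omega_v^{1/2}\Gamma_{vu}/\sqrt\alpha$, where $\Gamma_{vu}$ has standard Gaussian entries. All draws are independent.

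For a complete graph, $\alpha K\sim\mathcal W_{Nq}(\alpha)$ in every order, so the parameters do not give the order away. For three or more scalar variables, and under regularity conditions, Wishart priors are the only priors with independent mechanisms that treat all complete graphs as equivalent (Geiger & Heckerman, 2002).

**Problem 3.2 (Average-case adjacency).** Draw a hidden set $S$ that contains each $i$ independently with probability $\pi_i$. Order the variables as $Z_S,Y,X,Z_{S^c}$ and draw a Wishart model. Under $P_{\rm adj}$ the graph is complete. Under $P_{\rm sep}$ it lacks only the edge $Y\to X$. Given $n$ samples, which is the case?

Under $P_{\rm sep}$, the only set that d-separates $X$ and $Y$ is $S$.

## 4. The optimal test for adjacency

In Section 4.1 we solve Problem 3.2 with one evaluation of the relaxed objective. In Section 4.2 we show when searching fails and when it starts to help. Both sections use the following regime.

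**Assumption 4.1.** We let $M\to\infty$ with $q$ and $\delta,\eta\in(0,1)$ fixed. We assume $\pi_i\in[\delta,1-\delta]$, $\alpha\le M/\delta$ and $n/M\to\infty$.

Let $\mathcal H$ be the entropy of $S$ in nats. The critical sample size is
$$n_*=e^{2\mathcal H/q^2}.$$
For scalar variables and a uniformly random set, $n_*=4^M$.

### 4.1 One evaluation is optimal

Define
$$m_1=\alpha-q\sum_i(1-\pi_i),\qquad m_2=\alpha-q\sum_i(1-\pi_i)^2,\qquad r=\frac{m_1}{m_2}.$$
Under Assumption 4.1, $m_1$, $m_2$ and $\mathcal H$ have order $M$, and $r$ stays away from $0$ and $1$. We set the noise levels from the prior odds and rescale the objective:
$$\frac{\psi_i^2}{(1-\psi_i)^2}=\frac{m_1}{\alpha}\cdot\frac{\pi_i}{1-\pi_i},\qquad \hat T=\frac{m_1m_2}{\alpha}\hat L(\psi).\tag{2}$$

**Theorem 4.2 (The relaxed objective determines the likelihood ratio).** (Proof in Appendix A.4) Suppose Assumption 4.1 holds and $n\le n_*^{1-\eta}$. Then
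$$E_{\rm adj}\left|\frac{dP_{\rm sep}}{dP_{\rm adj}}-f(\hat T)\right|\to0,\qquad f(t)=(1-r)^{-q^2/2}\exp\left(-\frac{rt}{2(1-r)}\right).$$
Under $P_{\rm adj}$, $\hat T$ converges in law to $\chi^2_{q^2}$. Under $P_{\rm sep}$, so does $\hat T/(1-r)$.

Fix $\beta\in(0,1)$ and let $c_\beta$ be the upper $\beta$ quantile of $\chi^2_{q^2}$. Every test that reports a false edge with probability at most $\beta+o(1)$ detects a true edge with probability at most
$$P\big(\chi^2_{q^2}>(1-r)c_\beta\big)+o(1).$$
Reporting an edge when $\hat T>(1-r)c_\beta$ attains this bound.

The bound applies to tests with unlimited computation. The proof has two steps. First, Gaussian soft conditioning computes the average of the hard conditionings over the prior. Second, the fluctuations of the $2^M$ partial covariances around this average add no information.

**Example 4.3 (Exact accuracy).** Take $\pi_i=1/2$ and $\alpha=2Nq$, so that $1-r\to1/7$. The best area under the receiver operating curve tends to $P(F_{q^2,q^2}<7)$. This is $0.77$ for scalar variables, $0.96$ for $q=2$ and $0.996$ for $q=3$.

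Since the theorem holds along every admissible sequence, it is uniform in $\pi$. If $\pi$ is itself drawn at random from admissible values, the likelihood ratio is therefore approximated by the average of $f(\hat T)$ over $\pi$. Uncertainty about the noise levels calls for integrating over them.

### 4.2 Searching fails below a sharp threshold

Suppose that for each $S$ we have a test that rejects with probability at most $\beta$ under every Gaussian law with $X\perp\!\!\!\perp Y\mid Z_S$. *Exhaustive search* reports an edge when all $2^M$ tests reject.

**Theorem 4.4 (Threshold for search).** (Proof in Appendix A.5) Suppose Assumption 4.1 holds.

1. If $n\le n_*^{1-\eta}$, exhaustive search detects a true edge with probability at most $\beta+o(1)$, whichever tests it uses. Moreover $n\min_SL(\mathbf 1_S)\to0$ in probability under $P_{\rm adj}$.
2. If $n\le n_*^{1-\eta}$, every estimator $\hat S$ has $P_{\rm sep}(\hat S=S)\to0$.
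3. If $n\ge n_*^{1+\eta}$, a search over sets decides adjacency with both error probabilities tending to $0$.

By the first part, the minimum of the DAT objective is below sampling error even when the edge is present. This holds for every noise distribution, because the corners are always feasible. In the third part, $2^M$ is polynomial in $n$. So on both sides of the threshold, an asymptotically optimal test runs in time polynomial in the size of the data.

The usual BGe prior differs from Definition 3.1 under $P_{\rm sep}$ by giving $\Omega_x^{-1}$ $q$ fewer degrees of freedom. It has order $M$ degrees of freedom with high probability, so this changes $P_{\rm sep}$ by $o(1)$ in total variation. Both theorems therefore hold for that prior too.

## 5. Learning a graph without a search

The calibration in Theorem 4.2 uses the fact that the rest of the graph is complete. In Section 5.1 we build a test for arbitrary graphs. In Section 5.2 we show that the dimension it needs is optimal.

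### 5.1 Testing adjacency with two corners

Write $\tau=\frac1q\operatorname{tr}$ and define
$$A_{xy}=-\tau(\Sigma_{xy}K_{yx}).$$
Here $\Sigma_{xy}$ is the dependence at $\psi=\mathbf 0$, and $-K_{yx}$ is a rescaling of the dependence at $\psi=\mathbf 1$. For a non-adjacent pair, the first depends only on the weights into the pair and its ancestors. The second depends only on the weights into common children. Only a direct edge appears in both.

We now let $B_{vu}=\sqrt{a_{uv}}H_vW_{uv}$, where the $W_{uv}$ have independent $\mathcal N(0,1/q)$ entries. The graph, the strengths $a_{uv}$ and the matrices $H_v,\Omega_v$ are arbitrary and unknown, subject to the following bounds.

**Assumption 5.1.** For some $a>0$, $\lambda\in(0,1]$ and $\kappa\ge2$:

- every edge has $\lambda a\le a_{uv}\le a$, and every node has $\sum_w a_{vw}\le\kappa$;
- $\kappa^{-1}I\preceq\Omega_v\preceq\kappa I$;
- every node with a parent has $\|H_v\|\le1$ and $\tau(H_v^\top H_v)\ge\kappa^{-1}$.

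Let $\mathcal E$ be the event $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The *two-corner test* clips the eigenvalues of the sample second moment matrix to $[1/(2\kappa),2\kappa]$ and computes $\hat A_{xy}$ from the result. It reports an edge when $\hat A_{xy}>b=\lambda a/(2\kappa^3)$. One eigendecomposition tests every pair.

**Theorem 5.2 (A test for every graph).** (Proof in Appendix A.6) Suppose Assumption 5.1 holds. There are $c,C>0$, depending only on $\kappa$, such that if $n\ge Cq(N+q)/(\lambda a)^2$ then every pair satisfies
$$P(\mathcal E\text{ holds and the test is wrong})\le Ce^{-c\lambda^2q^2}.$$

The bound does not depend on $N$, the degree or the clique size, and it assumes no faithfulness margin. The exponent $q^2$ cannot be improved. Indeed, in Theorem 4.2 the two error probabilities of any test sum to at least $(1-r)^{q^2/2}-o(1)$, because $\min(1,f)\ge f/f(0)$.

### 5.2 The dimension needed to learn a skeleton

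**Theorem 5.3 (The threshold is $\sqrt{\log N}$).** (Proof in Appendix A.7) Consider the Wishart model with $\alpha=16Nq$ and $N\to\infty$. There is an absolute constant $C$ such that:

1. If $q\ge C\sqrt{\log N}$ and $n\ge CN^2q(N+q)$, the two-corner test recovers the skeleton with probability tending to $1$, uniformly over graphs.
2. If $q\le\sqrt{(\log N)/2}$ and $n\le2^{(N-2)/(2q^2)}$, then for every estimator there are graphs whose skeleton it recovers with probability tending to $0$.

Changing the dimension by a constant factor thus takes the sample complexity from $\exp(\Omega(N/\log N))$ to polynomial.

## 6. Learning from data with nonlinear mechanisms

When the variables are wide, the same test handles neural mechanisms with a random first layer. Let
$$X^v=h_v(\xi^v,\epsilon^v),\qquad \xi^v=\sum_{u\in\mathrm{Pa}(v)}\sqrt{a_{uv}}W_{uv}X^u,\qquad\epsilon^v\sim\mathcal N(0,I_q).$$
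For independent standard Gaussian vectors $g,\epsilon$, define in causal order
$$s_v^2=\sum_ua_{uv}\sigma_u^2,\qquad\sigma_v^2=\tfrac1qE|h_v(s_vg,\epsilon)|^2 .$$
We centre each mechanism so that $Eh_v(s_vg,\epsilon)=0$. Let $H_v=E\nabla_1h_v(s_vg,\epsilon)$ be its average Jacobian, with $H_v=0$ at sources. Put $\rho_v(\xi,\epsilon)=h_v(\xi,\epsilon)-H_v\xi$ and $\Omega_v=\operatorname{Cov}\rho_v(s_vg,\epsilon)$. The *linearization* is the model of Section 5.1 with these $H_v,\Omega_v$ and the same $W_{uv}$.

**Theorem 6.1.** (Proof in Appendix A.8) Suppose each $h_v$ is $1$-Lipschitz in $\xi$ and $\kappa$-Lipschitz in $\epsilon$, that $\sum_ua_{uv}\le1-1/\kappa$, and that $q\ge2\kappa$. Suppose the linearization satisfies Assumption 5.1, and let $\mathcal E$ refer to its covariance. Then the two-corner test returns a wrong skeleton with probability at most
$$P(\mathcal E^c)+CN^2e^{-c\lambda^2q^2}+\frac{CN}{\lambda a}\left(q^{-1/4}+\sqrt{q/n}\right),$$
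where $c,C$ depend only on $\kappa$.

The proof adapts to graphs the linearization of layered random networks (Pennington & Worah, 2017; Schröder et al., 2023). It needs polynomial width, and we do not claim that its rate is sharp.

## 7. Conclusion

We have shown that adjacency can be tested optimally in a regime where separating sets cannot be found. The relaxation of Amin & Wilson (2024) supplies the optimal statistic once its noise levels are read as a prior.

Our exact optimality result is asymptotic and concerns dense Gaussian models. When few sets are plausible relative to the sample size, searching remains better. Our guarantees for arbitrary graphs need vector-valued variables and mean-zero random weights. We have not run experiments. Future work could search over a few influential variables while averaging over the rest, and could seek the optimal test for scalar nonlinear mechanisms.

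## Impact Statement

These results may reduce the number of real edges discarded in densely connected systems. Their guarantees are averages over a prior, and they can fail in systems whose mechanisms are tuned to cancel.

## A. Theory

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the Gaussian Poincaré inequality and concentration of Lipschitz functions on Gaussian space and the rotation group. We also use two standard bounds (Vershynin, 2018).

- **(Singular values)** For $d\ge k$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Its expected norm is at most $\sqrt d+\sqrt k$.
- **(Hanson–Wright)** For a standard Gaussian vector $g$,
$$P(|g^\top Qg-\operatorname{tr}Q|>t)\le2\exp\left(-c\min\left(t^2/\|Q\|_F^2,\ t/\|Q\|\right)\right).$$

### A.1 A missing edge is an orthogonality constraint

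Let $V$ be an $\alpha\times Nq$ standard Gaussian matrix with $\alpha\times q$ blocks $V_x,V_y,V_1,\dots,V_M$. Write $V_Z$ for the last $M$ blocks. Let $\Pi_S$ project onto the orthogonal complement of the columns of $(V_i)_{i\notin S}$, and put
$$U_S=\Pi_SV_x(V_x^\top\Pi_SV_x)^{-1/2},\qquad g_S=U_S^\top V_y .$$

**Lemma A.1.** For each $S$, the matrix $V^\top V/\alpha$ is the precision of a complete Wishart model in the order $Z_S,Y,X,Z_{S^c}$, with $\Gamma_{xy}=-g_S$. Replacing $V_y$ by $V_y-(1-\theta)U_Sg_S$ multiplies $B_{xy}$ by $\theta$ and changes no other parameter.

*Proof.* Orthogonalize the blocks of $V$ in reverse causal order. Write the residual of block $v$ as $U_v(\alpha\Omega_v^{-1})^{1/2}$, where $U_v$ has orthonormal columns. For $u$ causally earlier than $v$, set $\Gamma_{vu}=-U_v^\top V_u$. Then $V=\sqrt\alpha\,U\Omega^{-1/2}(I-B)$, so $V^\top V/\alpha=K$.

At each step, the components of the unprocessed blocks along $U_v$ and orthogonal to it are independent standard Gaussians. The parameters therefore have the law of Definition 3.1; this is Bartlett's decomposition. Finally $U_x=U_S$, so the replacement only rescales the coefficient of $U_x$ in $V_y$. ∎

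Let $P_{S,\theta}$ be the law of the data after this replacement, averaged over $V$. Then $P_{S,1}=P_{\rm adj}$ and $P_{\rm sep}=\sum_S\pi(S)P_{S,0}$, where $\pi(S)$ is the prior probability of $S$. Given $V_x,V_Z$, the columns of the new $V_y$ are independent $\mathcal N(0,I-(1-\theta^2)U_SU_S^\top)$. For $\theta\in(0,1]$, their density relative to the standard Gaussian is
$$\ell_S=\theta^{-q^2}\exp\left(-\frac{1-\theta^2}{2\theta^2}\|g_S\|_F^2\right).$$
From now on $P_{\rm adj}$ also denotes the joint law of $V$ and data with precision $V^\top V/\alpha$.

**Lemma A.2.** For every function $\phi$ of the data with values in $[0,1]$,
$$\big|E_{S,0}\,\phi-E_{\rm adj}[\ell_S\phi]\big|\le q\theta\sqrt n/2 .$$

*Proof.* The second expectation is $E_{S,\theta}\,\phi$. Given $V$, the models with multipliers $0$ and $\theta$ differ only in the conditional mean of $X$. The Kullback–Leibler divergence between their $n$-sample laws is
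$$\frac{n\theta^2}{2\alpha}\operatorname{tr}(g_S\Sigma_{yy}g_S^\top).\tag{3}$$
By Lemma A.1, $g_S$ is independent of $\Sigma_{yy}$. The inverse Wishart mean is $E\Sigma=\alpha I/(\alpha-Nq-1)\preceq\alpha I$. So (3) has mean at most $n\theta^2q^2/2$. Convexity of the divergence and Pinsker's inequality finish the proof. ∎

### A.2 Soft conditioning averages over sets

With $\psi$ as in (2), define
$$R=\Big(I+\sum_i\frac{1-\pi_i}{m_1\pi_i}V_iV_i^\top\Big)^{-1},\qquad\bar\Pi=\sum_S\pi(S)\Pi_S .$$
Observing $\tilde Z_i$ adds $\psi_i^2(1-\psi_i)^{-2}I$ to $K_{ii}$. Taking a Schur complement and applying Woodbury's identity gives
$$\alpha\Phi^{-1}=[V_x,V_y]^\top R\,[V_x,V_y].\tag{4}$$
At the corner $\mathbf 1_S$ the same formula holds with $\Pi_S$ in place of $R$. Put
$$\bar U=RV_x(V_x^\top R^2V_x)^{-1/2},\qquad\bar g=\bar U^\top V_y .$$
Under $P_{\rm adj}$, the $q\times q$ matrix $\bar g$ is exactly standard Gaussian.

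**Lemma A.3.** Suppose Assumption 4.1 holds, and let $S,S'$ be drawn from $\pi$ independently of each other and of $V$. Under $P_{\rm adj}$:

1. $E\|\bar\Pi-R\|_F=O(1)$.
2. $U_S^\top U_{S'}=rI+o_P(1)$ and $\bar U^\top U_S=\sqrt r\,I+o_P(1)$.
3. $\hat T=\|\bar g\|_F^2+o_P(1)$.

*Proof of 1.* Let $D=S^c$. For $i\in D$ put $\Delta_i=V_i^\top\Pi_{S\cup i}V_i/m_1$, and let $\Delta$ be the block diagonal matrix with these blocks. By partitioned regression, the $i$-th block of $V_D(V_D^\top V_D)^{-1}$ is $\Pi_{S\cup i}V_i(m_1\Delta_i)^{-1}$. Hence
$$\frac1{m_1}\sum_{i\notin S}\Pi_{S\cup i}V_iV_i^\top=I-\Pi_S+F_SV_D^\top,\qquad F_S=V_D(V_D^\top V_D)^{-1}(\Delta-I),\tag{5}$$
and $\|F_S\|_F^2=m_1^{-1}\sum_{i\in D}\operatorname{tr}(\Delta_i-2I+\Delta_i^{-1})$.

Given $S$, we have $m_1\Delta_i\sim\mathcal W_q(d+q+1)$ with $d=\alpha-q|D|-1\ge1$. The Wishart and inverse Wishart means give
$$E\big[\operatorname{tr}(\Delta_i-2I+\Delta_i^{-1})\mid S\big]=q\left(\frac{(d-m_1)^2}{m_1d}+\frac{q+1}{m_1}\right).$$
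Now $E(d-m_1)^2=O(M)$, and $P(d<m_1/2)$ is exponentially small by Hoeffding's inequality. So $E\|F_S\|_F^2=O(1/M)$. Since $E\|V_Z\|^2=O(M)$, Cauchy–Schwarz gives $E\|F_SV_D^\top\|_F=O(1)$.

We next average (5) over $S$. Because $\Pi_SV_i=0$ when $i\notin S$,
$$\sum_{S\not\ni i}\pi(S)\Pi_{S\cup i}V_i=\frac{1-\pi_i}{\pi_i}\sum_{S\ni i}\pi(S)\Pi_SV_i=\frac{1-\pi_i}{\pi_i}\bar\Pi V_i .$$
Thus $\bar\Pi(R^{-1}-I)=I-\bar\Pi+\bar F$, where $\bar F$ is the average of $F_SV_D^\top$. This rearranges to $\bar\Pi-R=\bar FR$, and $\|R\|\le1$.

*Proof of 2.* Condition on $S,S'$ and on the blocks $V_i$ with $i\notin S\cup S'$. The orthogonal complement of these blocks has dimension $m_2+O_P(\sqrt M)$. Inside it, the ranges of $\Pi_S$ and $\Pi_{S'}$ are independent uniformly random subspaces, each of dimension $m_1+O_P(\sqrt M)$. The conditional mean of $\operatorname{tr}(\Pi_S\Pi_{S'})$ is the product of these two dimensions divided by the ambient dimension. Its conditional variance is $O(1)$ by concentration on the rotation group. So
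$$\operatorname{tr}(\Pi_S\Pi_{S'})=rm_1+o_P(M).$$
The trace is bounded by $\alpha$, so the error is also $o(M)$ in $L^1$. We may therefore average over $S'$, or over both sets. With part 1, this shows that $\operatorname{tr}(R\Pi_S)$ and $\operatorname{tr}R^2$ both equal $rm_1+o_P(M)$. Similarly, $\operatorname{tr}\Pi_S$ and $\operatorname{tr}R$ equal $m_1+o_P(M)$.

If $Q$ is independent of $V_x$ and $\|Q\|\le1$, then $V_x^\top QV_x=(\operatorname{tr}Q)I+O_P(\sqrt M)$. Substituting into the definitions of $U_S$ and $\bar U$ gives both claims.

*Proof of 3.* By the same estimates, the diagonal blocks of (4) are $m_1(I+o_P(1))$. Its $xy$ block is $(V_x^\top R^2V_x)^{1/2}\bar g=\sqrt{rm_1}(\bar g+o_P(1))$. Inverting,
$$\Phi=\frac{\alpha}{m_1}I+o_P(1),\qquad\Phi_{xy}=-\frac{\alpha}{m_1\sqrt{m_2}}\big(\bar g+o_P(1)\big).$$
Given $V$, the residual sum of squares matrix is Wishart with scale $\Phi$ and $n-Mq$ degrees of freedom. So $\hat\Phi-\Phi=O_P(n^{-1/2})=o_P(M^{-1/2})$, and $\hat\Phi$ satisfies the same two expansions. Substitute them into (2). ∎

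### A.3 The second moment

Suppose $0\preceq Q,Q'\prec I$. Let $\ell,\ell'$ be the densities of $q$ independent columns from $\mathcal N(0,I-Q)$ and $\mathcal N(0,I-Q')$, relative to the standard Gaussian. A Gaussian integral gives
$$E[\ell\ell']=\det\Big[(I-Q)\big((I-Q)^{-1}+(I-Q')^{-1}-I\big)(I-Q')\Big]^{-q/2}=\det(I-QQ')^{-q/2}.\tag{6}$$
In particular,
$$J(S,S'):=E_{\rm adj}[\ell_S\ell_{S'}\mid V_x,V_Z]=\det\big(I-(1-\theta^2)^2U_S^\top U_{S'}U_{S'}^\top U_S\big)^{-q/2}.$$

**Lemma A.4.** For all $q$ and all fixed $S,S'$, we have $J(S,S')\le\theta^{-q^2}$. If $k=\max(|S\setminus S'|,|S'\setminus S|)\ge4$, then
$$EJ(S,S')^2\le\left(\frac{4\alpha}{kq}\right)^{q^2}.$$

*Proof.* The first bound holds because $1-(1-\theta^2)^2\ge\theta^2$.

For the second, assume by symmetry that $k=|S\setminus S'|$. Let $Q$ project onto the span of $(V_i)_{i\in S\setminus S'}$. The columns of $U_{S'}$ are orthogonal to this span, so $I-U_{S'}U_{S'}^\top\succeq Q$. Hence $J^2\le\det(U_S^\top QU_S)^{-q}$.

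The projection $Q$ is uniformly random of rank $kq$. It is independent of $U_S$, which depends only on $V_x$ and the blocks outside $S$. So $\det(U_S^\top QU_S)$ has Wilks' distribution (Anderson, 2003, Section 8.4). It is a product of independent beta variables with parameters
$$b_j=\frac{kq-j+1}{2},\qquad b'=\frac{\alpha-kq}{2},\qquad j=1,\dots,q.$$
Since $b_j-q\ge kq/8$, the moment of order $-q$ of each factor is
$$\prod_{i=1}^q\frac{b_j+b'-i}{b_j-i}\le\left(\frac{4\alpha}{kq}\right)^q.$$
Multiplying over $j$ gives the bound. ∎

For each $S$, at most $(M+1)^6$ sets $S'$ have $k\le3$.

### A.4 Proof of Theorem 4.2

Choose $\theta$ so that $\theta^{-q^2}=e^{(1-\eta/2)\mathcal H}$. Then $n\theta^2\le n_*^{-\eta/2}$ is exponentially small in $M$. Call $S$ *typical* if $\pi(S)\le e^{-(1-\eta/4)\mathcal H}$. The variable $-\log\pi(S)$ has mean $\mathcal H$ and variance $O(M)$, so $S$ is typical with probability tending to $1$.

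Let $\ell=\sum_{S\text{ typical}}\pi(S)\ell_S$. By Lemma A.2, uniformly over functions $\phi$ of the data with values in $[0,1]$,
$$E_{\rm sep}\phi=E_{\rm adj}[\ell\phi]+o(1).\tag{7}$$

Let $\bar\ell=f(\|\bar g\|_F^2)$. This is the relative density of $q$ columns from $\mathcal N(0,I-r\bar U\bar U^\top)$. We show that three second moments under $P_{\rm adj}$ all equal $\mu+o(1)$, where $\mu=(1-r^2)^{-q^2/2}$.

First, $E\bar\ell^2=\mu$ by (6).

Second, (6) gives
$$E[\ell_S\bar\ell\mid V_x,V_Z]=\det\big(I-r(1-\theta^2)\bar U^\top U_SU_S^\top\bar U\big)^{-q/2}.$$
This is at most $(1-r)^{-q^2/2}$, and for random $S$ it equals $\mu+o_P(1)$ by Lemma A.3. So $E[\ell\bar\ell]=\mu+o(1)$.

Third, $E\ell^2=E[J(S,S');\,S,S'\text{ typical}]$. By Lemma A.4, the pairs with $k\le3$ contribute at most
$$(M+1)^6e^{-(1-\eta/4)\mathcal H}\,\theta^{-q^2}=(M+1)^6e^{-\eta\mathcal H/4}\to0 .$$
Outside an event of exponentially small probability, $k\ge\delta^2M/2$. Lemma A.4 therefore gives $E[J^2;\,k\ge4]=O(1)$, so $J\,\mathbf 1_{k\ge4}$ is uniformly integrable. It equals $\mu+o_P(1)$ by Lemma A.3. Hence $E\ell^2=\mu+o(1)$.

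Together these give
$$E_{\rm adj}(\ell-\bar\ell)^2\to0.\tag{8}$$

The function $f$ is bounded and Lipschitz on $[0,\infty)$, uniformly in $M$. So Lemma A.3 gives $E_{\rm adj}|\bar\ell-f(\hat T)|\to0$. With (7) and (8),
$$E_{\rm sep}\phi=E_{\rm adj}[f(\hat T)\phi]+o(1)$$
uniformly in $\phi$, which is the first claim. The limit laws follow, because $\|\bar g\|_F^2\sim\chi^2_{q^2}$ and $f$ is the density of $(1-r)\chi^2_{q^2}$ relative to $\chi^2_{q^2}$.

Finally let $t=(1-r)c_\beta$ and $\phi^*=\mathbf 1(\hat T>t)$. Since $f$ is decreasing, every test $\phi$ satisfies $(\phi^*-\phi)(f(t)-f(\hat T))\ge0$. If $E_{\rm sep}\phi\le\beta+o(1)$, taking expectations gives
$$f(t)\,E_{\rm adj}(\phi^*-\phi)\ge E_{\rm sep}(\phi^*-\phi)-o(1)\ge-o(1).$$
As $f(t)$ is bounded away from $0$, $\phi^*$ is asymptotically most powerful. ∎

### A.5 Proof of Theorem 4.4

For parts 1 and 2 we keep the notation of Appendix A.4.

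*Part 1.* If $\|g_S\|_F>\theta M$ for every $S$, then $\ell\le2^Me^{-M^2/4}$ for large $M$. But $\ell=\bar\ell+o_P(1)$ by (8), and $1/\bar\ell=O_P(1)$. So with $P_{\rm adj}$-probability tending to $1$, some set $S=S(V)$ has $\|g_S\|_F\le\theta M$.

Condition on such a $V$, and delete the edge $Y\to X$ in the order given by $S$. In the resulting Gaussian law, $X\perp\!\!\!\perp Y\mid Z_S$. By (3) with multiplier $1$, its $n$-sample divergence from the true law is at most $n\theta^2M^2\|\Sigma\|/(2\alpha)$. This is $o_P(1)$, since $E\operatorname{tr}\Sigma=O(M^2)$ and $n\theta^2$ is exponentially small. The test for $S$ therefore rejects with conditional probability at most $\beta+o_P(1)$. Averaging over $V$ bounds the power of the search.

For the same set, $nL(\mathbf 1_S)\le n\|\Sigma\|^2\|g_S\|_F^2/\alpha=o_P(1)$.

*Part 2.* Lemma A.2 and the bound $\ell_S\le\theta^{-q^2}$ give
$$P_{\rm sep}(\hat S=S)\le o(1)+\sum_{S\text{ typical}}\pi(S)\,\theta^{-q^2}P_{\rm adj}(\hat S=S)\le o(1)+e^{-\eta\mathcal H/4}.$$

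*Part 3.* Let $\varrho_S$ be the largest canonical correlation between $X$ and $Y$ given $Z_S$. Search the sets with $\pi(S)\ge e^{-(1+\eta/2)\mathcal H}$. Report non-adjacency if one of them has sample value $\hat\varrho_S\le t=M/\sqrt n$. There are at most $e^{(1+\eta/2)\mathcal H}$ such sets, and the true set is among them with probability tending to $1$.

With probability tending to $1$, $(1-\gamma)\Sigma\preceq\hat\Sigma\preceq(1+\gamma)\Sigma$ for some $\gamma=O(\sqrt{M/n})$. These inequalities pass to submatrices and Schur complements. So $|\hat\varrho_S-\varrho_S|=O(\gamma)=o(t)$ for all $S$ at once. Under $P_{\rm sep}$ the true set therefore passes.

A positive definite matrix and its inverse have the same canonical correlations. Under $P_{\rm adj}$, the corner version of (4) thus gives
$$\varrho_S=\|g_S(V_y^\top\Pi_SV_y)^{-1/2}\|\ge\|g_S\|/\|V_y\|.$$
With high probability $\|V_y\|\le2\sqrt\alpha$, and then a set can pass only if $\|g_S\|\le4t\sqrt\alpha$. Each $g_S$ is standard Gaussian. By a union bound, this happens for some searched set with probability at most
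$$e^{(1+\eta/2)\mathcal H}(4t\sqrt\alpha)^{q^2}\le(4M\sqrt\alpha)^{q^2}e^{-\eta\mathcal H/2}\to0 .\qquad∎$$

### A.6 Proof of Theorem 5.2

Constants depend only on $\kappa$. The statistic is symmetric in $x,y$, so assume that $x$ precedes $y$ in a causal order. Expanding $K$ gives $A_{xy}=A^{\rm dir}-A^{\rm col}$, where
$$A^{\rm dir}=\tau(\Sigma_{xy}\Omega_y^{-1}B_{yx}),\qquad A^{\rm col}=\sum_w\tau(\Sigma_{xy}B_{wy}^\top\Omega_w^{-1}B_{wx}).$$
The sum is over common children $w$. Write $\Lambda_v=H_v^\top\Omega_v^{-1}H_v$. At a node with a parent, $\|\Lambda_v\|\le\kappa$ and $\tau(\Lambda_v)\ge\kappa^{-2}$.

**The direct term.** Condition on the weights into the nodes before $y$. We may assume that the covariance of these nodes has norm at most $\kappa$, since otherwise $\mathcal E$ fails. We have $\Sigma_{yx}=H_yWF$, where $W=[W_{uy}]_u$ and $F$ stacks the blocks $\sqrt{a_{uy}}\Sigma_{ux}$ over the parents $u$ of $y$. The matrix $F$ has $q$ columns and $\|F\|\le\kappa\sqrt a$. So $\|\Sigma_{xy}\|_F^2$ is stochastically at most $a\kappa^2\chi^2_{q^2}/q$, and
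$$\|\Sigma_{xy}\|_F^2\le4\kappa^2aq\tag{9}$$
except with probability $e^{-q^2/2}$.

If the pair is non-adjacent then $A^{\rm dir}=0$. Otherwise $A^{\rm dir}=\sqrt{a_{xy}}\,\tau(F^\top W^\top\Lambda_yW_{xy})$, with conditional mean
$$a_{xy}\tau(\Lambda_y)\tau(\Sigma_{xx})\ge\lambda a\kappa^{-3}=2b.$$
It is a quadratic form in the standard Gaussians $\sqrt qW$. Up to zero padding, its matrix is $q^{-2}\sqrt{a_{xy}}\,\Lambda_y\otimes F$. This has operator norm at most $Ca/q^2$ and Frobenius norm at most $Ca/q$. By Hanson–Wright, $A^{\rm dir}$ is within $b/4$ of its mean except with probability $2e^{-c\lambda^2q^2}$.

**The collider term.** Now condition also on the weights into $y$, which fixes $\Sigma_{xy}$. We may assume (9) and $\|\Sigma_{xy}\|\le\kappa$. Common children come after $y$, so $A^{\rm col}$ is a mean-zero bilinear form in the independent Gaussians $\sqrt qW_{xw}$ and $\sqrt qW_{yw}$. Its matrix is block diagonal with blocks $q^{-2}\sqrt{a_{xw}a_{yw}}\,\Lambda_w\otimes\Sigma_{xy}$. The operator norm is at most $Ca/q^2$, and the squared Frobenius norm is at most
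$$q^{-4}\Big(\sum_wa_{xw}a_{yw}\Big)\kappa^2q\cdot4\kappa^2aq\le Ca^2/q^2.$$
By Hanson–Wright, $|A^{\rm col}|\le b/4$ except with probability $2e^{-c\lambda^2q^2}$.

Thus, on $\mathcal E$ and outside an event of probability $Ce^{-c\lambda^2q^2}$,
$$A_{xy}\le b/4\ \text{ if the pair is non-adjacent},\qquad A_{xy}\ge3b/2\ \text{ if it is adjacent}.\tag{10}$$

**Sampling.** On $\mathcal E$, the singular value bound gives $\|\hat\Sigma-\Sigma\|\le C\sqrt{q(N+q)/n}$ except with probability $2e^{-q^2}$. For the stated $n$, clipping has no effect and $|\hat A_{xy}-A_{xy}|\le C\|\hat\Sigma-\Sigma\|\le b/4$. By (10) the test is correct. ∎

### A.7 Proof of Theorem 5.3

*Part 1.* Let $\Gamma$ be the block matrix of the $\Gamma_{vu}$, with zero blocks at non-edges. Then $\Omega^{-1/2}(I-B)=\Omega^{-1/2}-\Gamma/\sqrt\alpha$. Setting Gaussian entries to zero is a conditional expectation, so Jensen's inequality gives $E\|\Gamma\|\le2\sqrt{Nq}=\sqrt\alpha/2$. Each $\alpha\Omega_v^{-1}$ has between $15Nq$ and $16Nq$ degrees of freedom.

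Apply Gaussian concentration and the singular value bound with $t=\sqrt\alpha/20$. Except with probability $(2N+1)e^{-Nq/50}$, we have $\|\Gamma\|\le0.55\sqrt\alpha$ and every $\Omega_v^{-1/2}$ has spectrum in $[0.74,1.23]$. Then $K$ has spectrum in $[0.19^2,1.78^2]$, so $\mathcal E$ holds with $\kappa=30$.

Given such $\Omega_v$, Assumption 5.1 holds with $H_v=(\Omega_v/2)^{1/2}$, $a=1/(8N)$ and $\lambda=1$. Apply Theorem 5.2 conditionally on $\Omega$ and take a union bound over pairs.

*Part 2.* Choose a pair $e$ uniformly among the $\binom N2$ pairs. Draw the data from the corresponding law $P_{\rm sep}^e$ with all $\pi_i=1/2$. The law $P_{\rm adj}$ is the same for every pair. An estimator that recovers the skeleton must identify $e$.

Choose $\theta^{-q^2}=2^{M/2}$, so that $q\theta\sqrt n\le q2^{-M/(4q^2)}\to0$. Let $\ell=2^{-M}\sum_S\ell_S$. For independent uniform sets, $P(k<M/8)\le e^{-M/32}$. When $k\ge M/8$ and $N\ge4$, we have $4\alpha/(kq)\le1024$. Lemma A.4 gives
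$$E\ell^2\le(M+1)^62^{-M/2}+(16N)^{q^2/2}e^{-M/32}+32^{q^2}=O(N^{1.74}).$$
By Lemma A.2 and Cauchy–Schwarz, any estimator $\hat e$ satisfies
$$P^e_{\rm sep}(\hat e=e)\le o(1)+\big(E\ell^2\cdot P_{\rm adj}(\hat e=e)\big)^{1/2}.$$
Averaging over $e$ bounds the success probability by $o(1)+\big(E\ell^2/\binom N2\big)^{1/2}\to0$. Some graph in the mixture does no better than this average. ∎

### A.8 Proof of Theorem 6.1

Constants depend only on $\kappa$. Define the residuals $R^v=\rho_v(\xi^v,\epsilon^v)$, and let $\Xi$ be their joint second moment matrix given the weights. The stacked variables equal $(I-B)^{-1}$ times the stacked residuals, with $B$ taken from the linearization. We show that $\Xi$ is close to $\Omega$.

Take two samples with the same weights and independent noise, and mark the second with primes. Expectations include the weights. The *past* of $v$ consists of the weights and both noises at earlier nodes.

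**Step 1: the two inputs are nearly orthogonal.** For a matrix $Q$ with two columns, let
$$d(Q,s)=\min_U\|Q-s\sqrt q\,U\|_F,$$
where $U$ has orthonormal columns. Put $d_v=d([X^v,X'^v],\sigma_v)$. At a node with parents, let $\zeta$ stack the matrices $\sqrt{a_{uv}}[X^u,X'^u]$, and put $e_v=d(\zeta,s_v)$. At a source put $e_v=0$. Stacking the minimizers gives $e_v^2\le\sum_ua_{uv}d_u^2$.

Given the past, write $\zeta=s_v\sqrt q\,U+F$ with $\|F\|_F=e_v$, and let $W=[W_{uv}]_u$. Then $[\xi^v,\xi'^v]=s_v\sqrt q\,WU+WF$. The matrix $\sqrt q\,WU$ is standard Gaussian, and $\|WF\|_F$ has conditional $L^4$ norm at most $(1+2/q)^{1/4}e_v$.

If we drop $WF$, the outputs form a matrix $Q$ whose columns are independent centred Lipschitz functions of Gaussians. Gaussian concentration gives $\|Q^\top Q-q\sigma_v^2I\|_F=O(\sqrt q)$ in $L^4$. Since $\sigma_v^2\ge1/\kappa$, the polar decomposition gives $d(Q,\sigma_v)=O(1)$ in $L^4$. Restoring $WF$ moves the outputs by at most $\|WF\|_F$. Hence
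$$\|d_v\|_{L^4}\le(1+2/q)^{1/4}(1-1/\kappa)^{1/2}\max_{u\in\mathrm{Pa}(v)}\|d_u\|_{L^4}+C.$$
For $q\ge2\kappa$ the coefficient is at most $(1-1/\kappa)^{1/4}$. By induction, $d_v$ and $e_v$ are $O(1)$ in $L^4$.

**Step 2: the residual inner product is nearly ideal.** Fix $v$, drop its subscript and condition on its past. We can write $\xi=t\,g_{\omega}$ and $\xi'=t'g'$, where $|\omega|\le\pi/2$ and
$$g_\varphi=g\cos\varphi+g'\sin\varphi .$$
Here $t,t',\omega$ are determined by the past, and $g,g'$ are independent standard Gaussians that are independent of the past. With $\gamma=e/\sqrt q$,
$$|t-s|\le\gamma,\qquad|t'-s|\le\gamma,\qquad\max(t,t')|\omega|\le8\gamma.$$
For the last bound, if $\gamma\ge s/2$ then $t,t'\le3\gamma$. Otherwise $t,t'\ge s/2$ and $tt'|\sin\omega|\le2s\gamma+\gamma^2$.

Let $R_0=\rho(sg,\epsilon)$ and $R_0'=\rho(sg',\epsilon')$. They are centred, have covariance $\Omega_v$, and are independent of each other and of the past. Since $\rho$ is $2$-Lipschitz in its first argument, $|R-R_0|=O(1)$ in $L^4$. We claim that
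$$\langle R,R'\rangle-\langle R_0,R_0'\rangle=O(1)\quad\text{in }L^2.\tag{11}$$

First change the scales from $s,s$ to $t,t'$ at angle $0$. Each vector moves by $O(e)$ in conditional $L^2$, independently of the other vector. As $\|\Omega_v\|\le\kappa$, the inner product moves by $O(e+e^2)$ in conditional $L^2$.

Next rotate from angle $0$ to $\omega$. For almost every $\varphi$,
$$\frac{d}{d\varphi}\langle\rho(tg_\varphi,\epsilon),R'\rangle=t\langle D_\varphi\dot g_\varphi,R'\rangle,\qquad D_\varphi=\nabla_1\rho(tg_\varphi,\epsilon).$$
Here $\|D_\varphi\|\le2$, and the derivative $\dot g_\varphi$ is a standard Gaussian independent of $D_\varphi$. The vector $R'$ is within $O(e)$ of $\rho(s\dot g_\varphi,\epsilon')$ in conditional $L^4$.

Gaussian integration by parts gives $E[\rho(sg,\epsilon)g^\top]=0$. So, given $D_\varphi$, the quantity $\langle D_\varphi\dot g_\varphi,\rho(s\dot g_\varphi,\epsilon')\rangle$ has mean zero. Its variance is $O(q)$ by the Poincaré inequality. The displayed derivative therefore has conditional $L^2$ norm $O(t\sqrt q(1+e))$. Integrating up to $\omega$ gives $O(e+e^2)$. With Step 1, this proves (11).

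**Step 3: the covariance.** For $u$ before $v$,
$$E\|\Xi_{uv}\|_F^2=E\big[\langle R^u,R'^u\rangle\langle R^v,R'^v\rangle\big].$$
On the diagonal,
$$E\|\Xi_{vv}-\Omega_v\|_F^2=E\langle R^v,R'^v\rangle^2-2E\langle R^v,\Omega_vR^v\rangle+\|\Omega_v\|_F^2 .$$
Both right sides vanish if $R^v,R'^v$ are replaced by $R_0,R_0'$. By (11), the inner products between the two samples are $O(\sqrt q)$ in $L^2$. By (11) and the bound on $|R-R_0|$, the replacement changes each right side by $O(\sqrt q)$. Hence $E\|\Xi-\Omega\|_F\le CNq^{1/4}$.

Since $E|R^v|^4=O(q^2)$, the sample version satisfies $E\|\hat\Xi-\Xi\|_F\le CNq/\sqrt n$.

Let $\Sigma_0$ be the covariance of the linearization. On $\mathcal E$ we have $\|(I-B)^{-1}\|\le\kappa$, so $\|\hat\Sigma-\Sigma_0\|_F\le\kappa^2\|\hat\Xi-\Omega\|_F$. Clipping is the Frobenius projection onto a convex set containing $\Sigma_0$, so it does not increase this distance. On that set, each $A_{xy}$ is $C/\sqrt q$-Lipschitz in the Frobenius norm.

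By Markov's inequality, on $\mathcal E$ all the statistics are within $b/4$ of those of the linearization, except with probability
$$\frac{CN}{\lambda a}\left(q^{-1/4}+\sqrt{q/n}\right).$$
A union bound over (10) completes the proof. ∎
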